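# Duffin–Schaeffer inequalities with arbitrary bounds at the nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Duffin and Schaeffer, the Chebyshev polynomial $T_n$ has the largest derivatives among the polynomials of degree at most $n$ bounded by one at the points $\cos(j\pi/n)$. Nikolov (Constr. Math. Anal. 8 (2025), 81–92) found the extremal polynomial when the bound at one endpoint is raised to a value in $[1,2n+1]$. We show that for derivatives of order $k\ge2$ all $n+1$ bounds may be prescribed arbitrarily: the polynomial attaining them with alternating signs is always extremal. For $k=1$ this is false in general, but it is true when the largest bound occurs at an endpoint or at an adjacent node. The result for $k\ge2$ extends to the nodes formed by $\pm1$ and the critical points of the Jacobi polynomial $P_n^{(\alpha,\beta)}$, for all $n$ if $\alpha=\beta\ge-1/2$, and for large $n$ if $\alpha,\beta>-1/2$.

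**Keywords:** Markov inequality, Duffin–Schaeffer inequality, Chebyshev polynomials, Jacobi polynomials, Lagrange interpolation.

**2020 Mathematics Subject Classification:** 41A17, 41A05.

## 1. Introduction

We write $\pi_n$ for the real polynomials of degree at most $n$, and $\|\cdot\|$ for the maximum norm on $[-1,1]$. With $x=\cos\theta$, the four kinds of Chebyshev polynomials are

$$T_n(x)=\cos n\theta,\quad U_n(x)=\frac{\sin(n+1)\theta}{\sin\theta},\quad V_n(x)=\frac{\cos(n+\frac12)\theta}{\cos\frac\theta2},\quad W_n(x)=\frac{\sin(n+\frac12)\theta}{\sin\frac\theta2}.$$

Markov's inequality [4] states that $\|f^{(k)}\|\le\|T_n^{(k)}\|$ if $f\in\pi_n$ and $\|f\|\le1$. Duffin and Schaeffer [3] showed that it suffices to have $|f|\le1$ at the points $\cos(j\pi/n)$. Their result is the case $c=0$ of the following theorem of Nikolov, which is our starting point.

**Theorem 1.1** ([8, Theorem 1.4]). *Let $0\le c\le1$ and $Q=(1-c)T_n+cW_n$. If $f\in\pi_n$ satisfies $|f(1)|\le1+2nc$ and $|f(\cos(j\pi/n))|\le1$ for $1\le j\le n$, then $\|f^{(k)}\|\le\|Q^{(k)}\|$ for $1\le k\le n$, with equality only for $f=\pm Q$.*

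More generally, take a set $\Delta$ of nodes $1\ge t_0>\dots>t_n\ge-1$ and a vector $\mu=(\mu_0,\dots,\mu_n)$ of non-negative bounds. Define $Q_\mu\in\pi_n$ by $Q_\mu(t_j)=(-1)^j\mu_j$. A *DS-inequality* asserts that

$$f\in\pi_n,\qquad |f(t_j)|\le\mu_j\quad(0\le j\le n) \tag{1.1}$$

implies $\|f^{(k)}\|\le\|Q_\mu^{(k)}\|$.

Shadrin's method [13] led to DS-inequalities in which $Q_\mu$ is a Chebyshev, ultraspherical or Jacobi polynomial [2, 5, 6, 8]. The most general result we know of is due to Nikolov and Shadrin [9, 10]. They prove the inequality when the Chebyshev coefficients of $Q_\mu^{(k-1)}$, apart from the constant one, are non-negative. This includes the inequality in Theorem 1.1. For an arbitrary even majorant, they verify the sign condition when $k\ge\lfloor n/2\rfloor+1$.

We show that on the classical sets of nodes no condition on $\mu$ is needed, already from $k=2$ on. Put

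$$M_k(\mu)=\max\{|Q_\mu^{(k)}(1)|,\ |Q_\mu^{(k)}(-1)|\}.$$

**Definition 1.2.** Let $1\le k\le n$. The set $\Delta$ is *$k$-universal* if, for every non-negative $\mu$, assumption (1.1) implies

$$\|f^{(k)}\|\le M_k(\mu),\quad\text{with equality only for } f=\pm Q_\mu. \tag{1.2}$$

Taking $f=Q_\mu$ in (1.2) gives $M_k(\mu)=\|Q_\mu^{(k)}\|$, so (1.2) is a DS-inequality with an explicit constant. Our main result is the following.

**Theorem 1.3.** *Let $n\ge2$ and $t_j=\cos(j\pi/n)$.*

(i) *The set $\Delta$ is $k$-universal for $2\le k\le n$.*

(ii) *For $k=1$, (1.1) implies (1.2) provided that*

$$\frac{2n^2+1}{6}\,\max_j\mu_j\le M_1(\mu). \tag{1.3}$$

*This condition holds whenever $\max_j\mu_j$ is attained for some $j\in\{0,1,n-1,n\}$.*

Some restriction on $\mu$ is necessary in (ii); see Section 5. If only the two endpoint bounds are varied, we obtain the following statement. Theorem 1.1 (for $n\ge2$) is its case $d=0$, $0\le c\le1$.

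**Corollary 1.4.** *Let $n\ge2$, $c,d\ge-1/(2n)$ and $Q=(1-c-d)T_n+cW_n+dV_n$. If $f\in\pi_n$ satisfies*

$$|f(1)|\le1+2nc,\qquad |f(-1)|\le1+2nd,\qquad |f(\cos(j\pi/n))|\le1\quad(0<j<n),$$

*then $\|f^{(k)}\|\le\|Q^{(k)}\|$ for $1\le k\le n$, with equality only for $f=\pm Q$.*

Part (i) of Theorem 1.3 comes from a criterion in which the sign condition is imposed on the node polynomial $\omega(x)=\prod_j(x-t_j)$ instead of on $Q_\mu$. Let $\mathcal P$ be the cone of polynomials with non-negative coefficients in the basis $\{T_m\}$.

**Theorem 1.5.** *Let $1\le k\le n$. If $\Delta$ is symmetric about $0$ and $\omega^{(k-1)}\in\mathcal P$, then $\Delta$ is $k$-universal.*

In [8], Theorem 1.1 is obtained from a DS-inequality with one particular majorant at Jacobi–Lobatto nodes. For these nodes we prove the following.

**Theorem 1.6.** *Let $q=P_n^{(\alpha,\beta)}$, and let $\Delta$ consist of the zeros of $(x^2-1)q'(x)$. Then $\Delta$ is $k$-universal for all $2\le k\le n$ in each of the following cases:*

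(a) *$\alpha=\beta\ge-1/2$ and $n\ge2$;*

(b) *$\alpha,\beta>-1/2$ and $n\ge n_0(\alpha,\beta)$.*

Section 2 contains estimates for the fundamental polynomials and the proof of Theorem 1.5. Theorem 1.3 and its corollary are proved in Section 3, and Theorem 1.6 in Section 4. Section 5 discusses the hypotheses and the cases left open.

## 2. Pointwise estimates for derivatives of the fundamental polynomials

Let $p_j(x)=\omega(x)/(x-t_j)$, and let $\ell_j=p_j/\omega'(t_j)$ be the fundamental polynomials of interpolation. Since $\omega'(t_j)$ has the sign $(-1)^j$, we have $Q_\mu=\sum_j\mu_jp_j/|\omega'(t_j)|$. For $1\le k\le n$, any zeros of $p_j^{(k)}$ lie in $(-1,1)$. Thus $p_j^{(k)}(1)>0$ and $(-1)^{n-k}p_j^{(k)}(-1)>0$, and therefore

$$|Q_\mu^{(k)}(\pm1)|=\sum_{j=0}^n\mu_j\,|\ell_j^{(k)}(\pm1)|. \tag{2.1}$$

**Lemma 2.1.** *Every $\Delta$ is $n$-universal. For $1\le k\le n-1$, the set $\Delta$ is $k$-universal if, for all $j$ and all $0\le x<1$,*

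$$|p_j^{(k)}(x)|<p_j^{(k)}(1),\qquad |p_j^{(k)}(-x)|<|p_j^{(k)}(-1)|. \tag{2.2}$$

*Proof.* We may assume $\mu\ne0$. By (1.1),

$$|f^{(k)}(x)|=\Big|\sum_jf(t_j)\ell_j^{(k)}(x)\Big|\le\sum_j\mu_j|\ell_j^{(k)}(x)|. \tag{2.3}$$

By (2.1) and (2.2), the right-hand side is less than $M_k(\mu)$ in $(-1,1)$, and at most $M_k(\mu)$ at $\pm1$. At either endpoint the numbers $\ell_j^{(k)}$ are non-zero and alternate in sign, so equality in (2.3) there forces $f=\pm Q_\mu$. For $k=n$ the derivatives are constant, and the endpoint argument alone suffices. $\square$

The cone $\mathcal P$ is closed under differentiation and under multiplication by $x$, and $\|A\|=A(1)$ for $A\in\mathcal P$. We shall reduce (2.2) to an inequality for the polynomials

$$b_N(x)=\big((x-1)U_{N-1}(x)\big)',\qquad N\ge1.$$

Inequalities of a similar kind appear in [7].

**Lemma 2.2.** *For $0\le x\le1$ we have $|b_N(x)|\le b_N(1)=N$. The inequality is strict if $N\ge2$ and $0<x<1$. Moreover, $|b_N(0)|=1$ for odd $N$.*

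*Proof.* From the identity

$$(1-x^2)U_{N-1}'=xU_{N-1}-NT_N \tag{2.4}$$

we get $(1+x)b_N=NT_N+U_{N-1}$. This settles $x=0$ and $x=1$, and $b_1\equiv1$. It remains to prove

$$|NT_N(x)+U_{N-1}(x)|<N(1+x),\qquad 0<x<1,\quad N\ge2.$$

*Case 1: $\cos\frac{\pi}{2N}\le x<1$.* Here $0\le T_N(x)<x$ and $0<U_{N-1}(x)<N$, which gives the claim.

*Case 2: $\frac1{2N}\le x\le\cos\frac\pi{2N}$.* The Cauchy–Schwarz inequality gives

$$(NT_N+U_{N-1})^2\le N^2+\frac1{1-x^2}.$$

So it suffices to show $2N^2x(1-x^2)>1$. This function is concave. At the left endpoint it equals $N-\frac1{4N}>1$. At the right endpoint it is at least $2\sqrt2$, because $\sin\frac\pi{2N}\ge\sqrt2/N$ and $\cos\frac\pi{2N}\ge1/\sqrt2$.

*Case 3: $0<x<\frac1{2N}$.* Write $x=\sin\varepsilon$ with $0<N\varepsilon<\pi/4$. For odd $N$ we have $|T_N(x)|=|\sin N\varepsilon|\le Nx<\frac12$ and $|U_{N-1}(x)|\le1/\cos\varepsilon<N/2$. For even $N$,

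$$|NT_N(x)+U_{N-1}(x)|=\Big|N\cos N\varepsilon-\frac{\sin N\varepsilon}{\cos\varepsilon}\Big|,$$

and both terms lie in $[0,N]$. In either event the modulus is at most $N$. $\square$

The device of subtracting $v(t)$ in the next lemma, which makes the estimate linear in $v$, is taken from [10]. There it is applied to a different expression, built from the majorant.

**Lemma 2.3.** *Let $v\in\mathcal P$ have degree $M\ge3$, let $-1<t<1$, and put $P(x)=\dfrac{v(x)-v(t)}{x-t}$. Then $|P'(x)|<P'(1)$ for $0\le x<1$.*

*Proof.* Let $D_x=1-2xr+r^2$. The generating function $1+2\sum_{m\ge1}T_m(x)r^m=(1-r^2)/D_x$ yields

$$\sum_{m\ge1}\frac{T_m(x)-T_m(t)}{x-t}\,r^m=\frac{r(1-r^2)}{D_xD_t}=\frac{r(1-r^2)}{D_1D_t}\cdot\frac{D_1}{D_x}.$$

The first factor is the same series at $x=1$. Its coefficients are the Fejér kernels

$$F_m(t)=\frac{1-T_m(t)}{1-t}\ge0.$$

The second factor is

$$\frac{D_1}{D_x}=1+\frac{2r(x-1)}{D_x}=1+2\sum_{N\ge1}(x-1)U_{N-1}(x)r^N.$$

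Comparing coefficients, we find

$$\frac{T_m(x)-T_m(t)}{x-t}=F_m(t)+2\sum_{N=1}^{m-1}F_{m-N}(t)\,(x-1)U_{N-1}(x).$$

Consequently, if $v=\sum_mv_mT_m$, then

$$P'=\sum_{N=1}^{M-1}c_Nb_N,\qquad c_N=2\sum_{m>N}v_mF_{m-N}(t)\ge0.$$

Since $F_1=1$ and $F_2(t)=2(1+t)>0$, both $c_{M-1}$ and $c_{M-2}$ are positive.

Lemma 2.2 now gives $|P'(x)|\le P'(1)$ on $[0,1]$, strictly for $0<x<1$. At $x=0$ the inequality is strict for $M\ge4$, because one of $M-1$, $M-2$ is odd and at least $3$. It is strict for $M=3$ because $b_1(0)=1$ and $b_2(0)=-2$ have opposite signs. $\square$

For a polynomial $v$ with only real simple zeros $\xi_i$, let $\mathcal I(v)$ be the set of non-negative linear combinations of the polynomials $v(x)/(x-\xi_i)$. The following is a form of V. Markov's interlacing lemma [4].

**Lemma 2.4.** *If $\deg v\ge2$ and $p\in\mathcal I(v)$, then $p'\in\mathcal I(v')$.*

*Proof.* Let $p/v=\sum_ic_i/(x-\xi_i)$ with $c_i\ge0$. At a zero $\xi$ of $v'$,

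$$\frac{p'(\xi)}{v(\xi)}=-\sum_i\frac{c_i}{(\xi-\xi_i)^2}\le0,\qquad\frac{v''(\xi)}{v(\xi)}=-\sum_i\frac1{(\xi-\xi_i)^2}<0.$$

Hence all residues $p'(\xi)/v''(\xi)$ of the proper fraction $p'/v'$ are non-negative. $\square$

*Proof of Theorem 1.5.* By Lemma 2.1 we may assume $k\le n-1$. Then $v=\omega^{(k-1)}$ has degree at least $3$, and its zeros are simple and lie in $[-1,1]$. Since $v(1)>0$ and $v$ is even or odd, they lie in $(-1,1)$.

We have $p_j\in\mathcal I(\omega)$, so by Lemma 2.4, $p_j^{(k-1)}$ is a non-zero element of $\mathcal I(v)$. Applying Lemma 2.3 to each $v(x)/(x-\xi_i)$ gives the first inequality in (2.2). The second follows from $p_j(-x)=(-1)^np_{n-j}(x)$. Lemma 2.1 completes the proof. $\square$

## 3. DS-inequalities at the Chebyshev points

In this section $n\ge2$, $\theta_j=j\pi/n$ and $t_j=\cos\theta_j$. The node polynomial is a positive multiple of $w=(x^2-1)U_{n-1}$. By (2.4),

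$$w'=nT_n+xU_{n-1}\in\mathcal P,$$

so Theorem 1.3(i) follows from Theorem 1.5.

To treat the first derivative, put $\delta_0=\delta_n=\frac12$ and $\delta_j=1$ otherwise. Then $w'(t_j)=(-1)^jn/\delta_j$ and $\ell_0=(x+1)U_{n-1}/(2n)$. The numbers $a_j=|\ell_j'(1)|$ are therefore

$$a_0=\frac{2n^2+1}6,\qquad a_j=\frac{2\delta_j}{1-t_j}=\frac{\delta_j}{\sin^2(\theta_j/2)}\quad(1\le j\le n).$$

**Lemma 3.1.** *If $t_1<x<1$, then $|\ell_j'(x)|<a_j$ for all $j$.*

*Proof.* The zeros of $\ell_0$ do not exceed $t_1$, so $\ell_0'$ is positive and strictly increasing on $(t_1,1]$.

For $j\ge1$ write $p_j=(x-1)r$. The zeros of $r$ do not exceed $t_1$, so $r$ is positive, strictly increasing and convex on $(t_1,1]$. Thus $0\le(1-x)r'(x)\le r(1)-r(x)$. Since $p_j'=r-(1-x)r'$, we get

$$-r(1)<2r(x)-r(1)\le p_j'(x)\le r(x)<r(1)=p_j'(1).\qquad\square$$

**Lemma 3.2.** *If $0\le x\le t_1$, then*

$$|\ell_0'(x)|<\frac{a_0}2,\qquad\sum_{j=1}^n\frac{\ell_j'(x)^2}{a_j}<a_0.$$

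*Proof.* Let $x=\cos\theta$ with $\pi/n\le\theta\le\pi/2$. Then $n\sin\theta\ge2$ and $1-x\ge4/n^2$. By (2.4),

$$|\ell_0'(x)|=\frac{|U_{n-1}(x)-nT_n(x)|}{2n(1-x)}\le\frac{\sqrt{n^2+\sin^{-2}\theta}}{2n(1-x)}\le\frac{\sqrt5}{16}\,n^2<\frac{a_0}2.$$

For the second inequality, equip $\{f\in\pi_n:f(1)=0\}$ with the inner product $\sum_{j=1}^na_jf(t_j)g(t_j)$. One orthonormal basis is $\{\ell_j/\sqrt{a_j}\}_{j=1}^n$. For $0\le m\le n-1$ put $\nu_m=m+\frac12$ and

$$E_m(x)=T_{m+1}(x)-T_m(x)=-2\sin\tfrac\theta2\,\sin\nu_m\theta.$$

The sum $\sum_{j=1}^n\delta_j\sin\nu_m\theta_j\sin\nu_l\theta_j$ equals $n/2$ for $l=m$ and vanishes otherwise. Hence $\{E_m/\sqrt{2n}\}$ is another orthonormal basis. Computing the norm of the functional $f\mapsto f'(x)$ in both bases, we obtain

$$\sum_{j=1}^n\frac{\ell_j'(x)^2}{a_j}=\frac1{2n}\sum_{m=0}^{n-1}E_m'(x)^2.$$

By the Cauchy–Schwarz inequality,

$$E_m'(x)^2=\Big(\frac{\sin\nu_m\theta}{2\sin\frac\theta2}+\frac{\nu_m\cos\nu_m\theta}{\cos\frac\theta2}\Big)^2\le\frac1{2(1-x)}+\frac{2\nu_m^2}{1+x}. \tag{3.1}$$

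As $\sum_m\nu_m^2=n(4n^2-1)/12$, it follows that

$$\sum_{j=1}^n\frac{\ell_j'(x)^2}{a_j}\le\frac1{4(1-x)}+\frac{4n^2-1}{12(1+x)}=a_0+\frac{x}{4(1+x)}\Big(\cot^2\frac\theta2-\frac{4n^2-1}3\Big).$$

The last bracket is negative, since $\cot^2(\theta/2)<4n^2/\pi^2$. This proves the claim for $x>0$. For $x=0$ it suffices to note that (3.1) is strict for $m=1$, where it reads $1<5$. $\square$

*Proof of Theorem 1.3(ii).* Let $\mu^*=\max_j\mu_j>0$ and $S=\sum_{j\ge1}\mu_ja_j$, so that $Q_\mu'(1)=\mu_0a_0+S$. For $t_1<x<1$, (2.3) and Lemma 3.1 give $|f'(x)|<Q_\mu'(1)$. For $0\le x\le t_1$, Lemma 3.2, the Cauchy–Schwarz inequality and (1.3) give

$$|f'(x)|<\frac{\mu_0a_0}2+\sqrt{a_0\mu^*S}\le\frac{\mu_0a_0+S+a_0\mu^*}2\le M_1(\mu).$$

The nodes and condition (1.3) are invariant under reflection, so $|f'|<M_1(\mu)$ throughout $(-1,1)$. The endpoints and the case of equality are handled as in Lemma 2.1.

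Finally, $a_1>4n^2/\pi^2>a_0$ for $n\ge2$. If $\mu^*$ equals $\mu_0$ or $\mu_1$, then $Q_\mu'(1)\ge a_0\mu^*$, which gives (1.3). The indices $n-1$ and $n$ follow by reflection. $\square$

*Proof of Corollary 1.4.* We have $W_n(t_j)=(-1)^j$ for $j\ge1$ and $V_n(t_j)=(-1)^j$ for $j\le n-1$, while $W_n(1)=(-1)^nV_n(-1)=2n+1$. Hence $Q=Q_\mu$ with $\mu=(1+2nc,1,\dots,1,1+2nd)$. The largest entry of $\mu$ occurs at one of the indices $0$, $1$, $n$, so both parts of Theorem 1.3 apply. $\square$

## 4. DS-inequalities at the Jacobi–Lobatto points

*Proof of Theorem 1.6(a).* For $\alpha=\beta\ge-1/2$ we have $q\in\mathcal P$; see [14, §4.9]. Since

$$\big((x^2-1)T_m'\big)'=m^2T_m+xT_m'\in\mathcal P,$$

we get $\omega'\in\mathcal P$, and Theorem 1.5 applies for every $k\ge2$. $\square$

For part (b), fix $\alpha,\beta>-1/2$. Let $t$ be any node and $p=\omega/(x-t)$. Reflection interchanges $\alpha$ and $\beta$. By Lemma 2.1 it is therefore enough to prove, for large $n$ and all nodes, that

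$$|p^{(k)}(x)|<p^{(k)}(1),\qquad0\le x<1,\quad2\le k\le n-1. \tag{4.1}$$

Near $x=1$ we use a limiting form of Lemma 2.2. Elsewhere we compare $p''$ on two vertical lines, following the idea of Duffin and Schaeffer [3].

In this section $c,C$ denote positive constants depending only on $\alpha,\beta$. Put

$$x=1-\frac z{2n^2},\qquad t=1-\frac\tau{2n^2},\qquad\varphi_n(z)=\frac{q(x)}{q(1)},\qquad\gamma=\frac{2\alpha+1}4>0.$$

We need three classical facts from [14].

* **(J1)** Locally uniformly in $\mathbb C$, $\varphi_n(z)\to\kappa\int_0^1\cos(u\sqrt z)(1-u^2)^{\alpha-1/2}du$, with a constant $\kappa>0$. This is the Mehler–Heine formula (Theorem 8.1.1) combined with Poisson's integral for $J_\alpha$.
* **(J2)** $|\varphi_n^{(i)}(z)|\le C(1+z)^{-\gamma-i/2}$ for $0\le z\le\frac72n^2$ and $0\le i\le4$. This follows from Theorem 7.32.2, applied at both ends of the interval, and the differentiation formula (4.21.7).
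* **(J3)** The zeros of $q$ are $\cos\big((\nu\pi+O(1))/n\big)$, $1\le\nu\le n$, uniformly in $\nu$ and $n$ (Theorem 8.9.1).

Define

$$w_n(z)=z\Big(2-\frac z{2n^2}\Big)\varphi_n'(z)=\frac{(x^2-1)q'(x)}{q(1)},\qquad H(z)=(1+\tau)\frac{w_n(z)}{z-\tau}.$$

Then $H(z)$ is a non-zero constant multiple of $p(x)$.

**Lemma 4.1.** *For large $n$ and all nodes, $|H''(0)|\ge c$, and $|H''|\le C$ on $[0,1]$. Moreover, for each $Z>0$ there is an $n_1=n_1(Z,\alpha,\beta)$ such that (4.1) holds whenever $n\ge n_1$ and $0<z\le Z$.*

*Proof.* If an assertion were false, it would fail along a sequence of pairs $(n,\tau)$ with $n\to\infty$ and $\tau\to\tau_*\in[0,\infty]$. We show that all the assertions hold eventually along any such sequence.

*The limit of $H$.* Let $S_u(z)=\sin(u\sqrt z)/\sqrt z$ and $dm(u)=\kappa u(1-u^2)^{\alpha-1/2}du$. By (J1),

$$w_n(z)\to w_\infty(z)=-\int_0^1zS_u(z)\,dm(u).$$

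Hence $H$ converges locally uniformly in $\mathbb C$. Its limit $H_*$ is $-w_\infty$ if $\tau_*=\infty$, and $(1+\tau_*)\dfrac{w_\infty(z)-w_\infty(\tau_*)}{z-\tau_*}$ otherwise.

We have $S_u(z)=\int_0^u\cos(v\sqrt z)\,dv$. For finite $\tau_*$ we also have

$$\frac{S_u(\tau_*)-S_u(z)}{z-\tau_*}=\int_0^uK(u-v)\cos(v\sqrt z)\,dv,\qquad K(s)=\frac{1-\cos(s\sqrt{\tau_*})}{\tau_*},$$

with $K(s)=s^2/2$ if $\tau_*=0$. Indeed, as functions of $u$, both sides have the Laplace transform $(\lambda^2+z)^{-1}(\lambda^2+\tau_*)^{-1}$. In all cases, therefore,

$$H_*(z)=\mathrm{const}+\int_0^1z\cos(v\sqrt z)\,\rho(v)\,dv.$$

Here $\rho(v)$ equals $\int_v^1dm$ or $(1+\tau_*)\int_v^1K(u-v)\,dm(u)$, so it is bounded and positive on $(0,1)$. With $\psi(z)=z\cos\sqrt z$, this gives

$$H_*^{(k)}(z)=\int_0^1v^{2k-2}\psi^{(k)}(v^2z)\rho(v)\,dv,\qquad k\ge2. \tag{4.2}$$

*Estimates for the limit.* Write $B=T_N^{(k-2)}=\sum_mB_mT_m\in\mathcal P$. Then

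$$\big((x-1)T_N\big)^{(k)}=(k-1)B'+\sum_{m\ge1}mB_mb_m.$$

By Lemma 2.2, the modulus of this polynomial on $[0,1]$ is largest at $1$. Since $zT_N(1-z/(2N^2))\to\psi(z)$ locally uniformly in $\mathbb C$, we obtain $|\psi^{(k)}(z)|\le|\psi^{(k)}(0)|$ for $z\ge0$. Equality can occur only at isolated points, as $\psi^{(k)}$ is entire and non-constant. Also,

$$\psi^{(k)}(0)=\frac{(-1)^{k-1}k!}{(2k-2)!}.$$

Thus (4.2) gives, for $k\ge2$,

$$|H_*^{(k)}(z)|<|H_*^{(k)}(0)|\quad(z>0),\qquad\Big|\frac{H_*^{(k+1)}(0)}{H_*^{(k)}(0)}\Big|\le\frac{k+1}{2k(2k-1)}<\frac1k. \tag{4.3}$$

In particular $H_*''(0)\ne0$, which proves the assertions about $H''$.

*Return to $H$.* For $2\le k\le n-1$ the zeros $z_i$ of $H^{(k)}$ are positive, and $\sum_i1/z_i=|H^{(k+1)}(0)/H^{(k)}(0)|$. By (4.3), for each fixed $k$ they eventually all exceed $k$. By Rolle's theorem, so do the zeros of all higher derivatives. Hence $|H^{(l)}|$ is strictly decreasing on $[0,k]$ for $k\le l\le n-1$.

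Apply this with $k=2$ and with a fixed integer $k=k_0\ge\max\{2,Z\}$. There remain only the finitely many orders below $k_0$, on the compact interval $2\le z\le Z$. For these, the first inequality in (4.3) and uniform convergence finish the proof. $\square$

From now on, let $g=p''/p''(1)$ and let $n$ be large.

**Lemma 4.2.** *For $-\frac12\le x\le1$ we have $|g(x)|\le C_0(1+z)^{-\gamma}$, where $C_0=C_0(\alpha,\beta)$.*

*Proof.* Since $g(x)=H''(z)/H''(0)$, Lemma 4.1 reduces the claim to the bound $|H''(z)|\le Cz^{-\gamma}$ for $1\le z\le3n^2$. From (J2) and Leibniz's rule,

$$|w_n^{(i)}(z)|\le C(1+z)^{-\gamma+(1-i)/2},\qquad0\le z\le\tfrac72n^2,\quad0\le i\le3.$$

If $|\tau-z|\le z/6$, then

$$|H''(z)|=(1+\tau)\Big|\int_0^1s^2w_n'''\big(\tau+s(z-\tau)\big)\,ds\Big|\le Cz^{-\gamma}.$$

Otherwise $1+\tau\le13|z-\tau|$, and

$$|H''(z)|\le C\sum_{i=0}^2\frac{(1+\tau)|w_n^{(i)}(z)|}{|z-\tau|^{3-i}}\le C\sum_{i=0}^2z^{-\gamma+(i-3)/2}\le Cz^{-\gamma}.\qquad\square$$

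**Lemma 4.3.** *There is a $Z=Z(\alpha,\beta)$ such that, for large $n$, all nodes, and all $x\in[0,1)$ with $z\ge Z$,*

$$|g(x+iy)|<|g(1+iy)|,\qquad y\in\mathbb R.$$

*Proof.* We may assume $y\ge0$ and $Z\ge16$. Put $d=1-x=z/(2n^2)$.

*Case 1: $y\le z^{1/4}/n^2$.* Let $G_I$ be the Green function of the complement of $I=[-\frac12,1]$, with pole at infinity. The function $u=\log|g/C_0|-nG_I$ is subharmonic in the upper half-plane. It is non-positive by Lemma 4.2 and the Bernstein–Walsh inequality (see [12]).

On $J=[x-\frac d2,x+\frac d2]\subset I$, Lemma 4.2 gives $u\le-\gamma\log(z/2)$. As $y\le d/2$, the harmonic measure of $J$ at $x+iy$ is at least $\frac12$. The two-constants theorem [12] yields

$$u(x+iy)\le-\frac\gamma2\log\frac z2.$$

On the segment from $x$ to $x+iy$ we have

$$|\nabla G_I(\zeta)|=|(\zeta-1)(\zeta+\tfrac12)|^{-1/2}\le(d/2)^{-1/2},$$

so $nG_I(x+iy)\le2z^{-1/4}\le1$. Hence $|g(x+iy)|\le eC_0(z/2)^{-\gamma/2}<1$ if $Z$ is large. On the other hand, $|g(1+iy)|\ge g(1)=1$, because the zeros of $g$ are real.

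*Case 2: $y\ge z^{1/4}/n^2$.* Consider

$$h(\eta)=\log\frac{|1+iy-\eta|}{|x+iy-\eta|}=\int_x^1\frac{\xi-\eta}{(\xi-\eta)^2+y^2}\,d\xi,\qquad-1\le\eta\le1.$$

The two expressions show that $\|h\|\le\min\{\log(1+d/y),\,2d/y^2\}$. The numerator of $h'$ is quadratic, so the total variation of $h$ is at most $6\|h\|$.

By (J3) and Rolle's theorem, the number of zeros of $g$ in $[\eta,1]$ differs from $\frac n\pi\arccos\eta$ by at most $C$. Summing $h$ over these zeros and integrating by parts, we get

$$L:=\log\Big|\frac{g(1+iy)}{g(x+iy)}\Big|\ge\frac n\pi\int_{-1}^1\frac{h(\eta)\,d\eta}{\sqrt{1-\eta^2}}-C\|h\|=n\big(G(1+iy)-G(x+iy)\big)-C\|h\|.$$

Here $G(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|$ is the Green function for $[-1,1]$.

For $\zeta=\xi+iy$ with $\xi\ge0$, let $\Theta=\arg(\zeta^2-1)\in(0,\pi]$. Then

$$\frac{\partial G}{\partial\xi}=\frac{\cos(\Theta/2)}{|\zeta^2-1|^{1/2}}\ge\frac{\sin\Theta}{2|\zeta^2-1|^{1/2}}=\frac{\xi y}{|\zeta^2-1|^{3/2}}\ge0.$$

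On the interval $1-\frac12\min\{d,y\}\le\xi\le1$ we have $\xi\ge\frac12$ and $|\zeta^2-1|\le4y(1+y)$. Integrating over it gives

$$L\ge\frac{cn\min\{d,y\}}{y^{1/2}(1+y)^{3/2}}-C\|h\|.$$

Consequently,

$$L\ge\begin{cases}cz^{1/8}-C\log(1+z),&z^{1/4}/n^2\le y\le d,\\[2pt](c\sqrt z-C)\,d/y,&d\le y\le1,\\[2pt](cn-C)\,d/y^2,&y\ge1.\end{cases}$$

All three bounds are positive when $Z$ and $n$ are large. $\square$

*Proof of Theorem 1.6(b).* Take $Z$ from Lemma 4.3. For $0<z\le Z$, inequality (4.1) is given by Lemma 4.1.

Let $z\ge Z$. The function $g(x+\zeta)/g(1+\zeta)$ is analytic for $\operatorname{Re}\zeta\ge0$ and tends to $1$ at infinity. Its modulus is less than $1$ on the imaginary axis, hence, by the maximum principle, in the whole closed right half-plane. So the real polynomials

$$g(1+\zeta)+g(x+\zeta),\qquad g(1+\zeta)-g(x+\zeta)$$

have all their zeros in $\operatorname{Re}\zeta<0$. Their degrees are $n-2$ and $n-3$, and their leading coefficients are positive. Factoring them into real linear and quadratic factors shows that all their coefficients are positive. Therefore $|g^{(i)}(x)|<g^{(i)}(1)$ for $0\le i\le n-3$, which is (4.1). $\square$

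## 5. Concluding remarks

**The first derivative.** Condition (1.3) cannot be omitted, even for the weaker conclusion $\|f'\|\le\|Q_\mu'\|$. At the Chebyshev points take $n$ even and $\mu_j=1-t_j^2$. Then $Q_\mu=(x^2-1)U_{n-2}$ and $\|Q_\mu'\|=2(n-1)$. However, the maximum of $f'(0)$ under (1.1) is

$$\sum_j\mu_j|\ell_j'(0)|=\sum_{t_j\ne0}\frac{1-t_j^2}{|t_j|}\sim\frac2\pi\,n\log n.$$

This logarithmic effect was found, for a circular majorant, by Rahman and Schmeisser [11]; see also [10, §9].

**Comparison with positive expansions.** The inequality in Corollary 1.4 can also be derived from [10] when $c+d\ge0$. For $n\ge3$ the coefficient of $T_{n-2}$ in $Q$ is $2(c+d)$, so the sign condition for $k=1$ fails when $c+d<0$.

It can fail for $k=2$ as well. Let $n\ge8$ be even, and let $\mu$ be supported at the node $0$. Then $Q_\mu'$ is odd and

$$\frac{|Q_\mu'(\sin\frac\pi n)|}{Q_\mu'(1)}=\frac1{2\sin\frac\pi n}>1,$$

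so $Q_\mu'$ has Chebyshev coefficients of both signs. Theorem 1.3 covers both situations. On the other hand, the result of [10] is not tied to particular nodes.

**Ultraspherical nodes.** By Theorem 1.5, the zeros of $P_{n+1}^{(\alpha,\alpha)}$, $\alpha\ge-1/2$, form a $k$-universal set for every $1\le k\le n$.

In Theorem 1.6(a), the bound $-1/2$ is sharp for $k=2$. Let $-1<\alpha=\beta<-1/2$, let $n$ be even, and put $p=(x^2-1)q'/x$. The differential equation for $q$ and the relation $|q(0)|\asymp n^{-1/2}$ give

$$|p''(0)|=\tfrac13|6q''(0)-q^{(4)}(0)|\asymp n^{7/2}.$$

Since $p''(\pm1)=4q''(1)-2q'(1)=O(n^{\alpha+4})$, these nodes are not $2$-universal for large even $n$. They are still $k$-universal for all $3\le k\le n$, because $q'\in\mathcal P$ and $((x^2-1)T_m)''=(m^2+2)T_m+3xT_m'\in\mathcal P$.

**Cases left open.** Our proof gives no explicit value of $n_0(\alpha,\beta)$, and we do not know whether the restriction on $n$ in Theorem 1.6(b) is needed. We have also not treated $k=1$ at general Jacobi–Lobatto points. In these two cases, [8, Theorem 3.7] is not contained in our results.
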